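\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Delay-based reservoir computers attain the optimal nonlinear information processing capacity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time-delay reservoir computes with one nonlinear node and one delay line. Its nonlinear memory capacity can be estimated by a formula of Grigoryeva, Henriques, Larger, and Ortega that is exact only for a linearized model. We determine the capacity of the nonlinear device itself, in discrete and in continuous time, along an explicit family of designs. The result holds for every square integrable task, comes with an error bound, and shows that these designs are asymptotically optimal. For an Ikeda reservoir with generic phase and $N$ neurons, the supremum of the total capacity on the polynomial tasks of degree at most $K$ and lag at most $h$ is exactly
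\[
\min\Big\{N,\ \binom{h+K+1}{K}-1\Big\}.
\]
No reservoir with $N$ state variables and a linear readout does better. The masks that we use are de Bruijn sequences of bounded weight. For arbitrary masks in discrete time we also give a closed capacity formula with an error bound. Unlike the linearized one, it accounts for products of inputs at different lags.
\end{abstract}

\noindent\textbf{Key Words:} Reservoir computing, time-delay reservoir, nonlinear memory capacity, input mask, de Bruijn sequence, optimal design.

\bigskip

Computing with the transient response of a physical system requires little hardware and little training. In {\bf reservoir computing} a signal drives a fixed dynamical system and only a linear readout is fitted. {\bf Time-delay reservoirs (TDRs)} take this economy further, since their neurons are successive samples of a single node with delayed feedback~\cite{App11}. The price is a rigid architecture: a TDR with $N$ neurons has about $N$ adjustable parameters, against $N^2$ for a recurrent network. It is natural to ask how much capacity is lost in this way.

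Grigoryeva, Henriques, Larger, and Ortega~\cite{GHLO} replaced the TDR by a vector autoregressive (VAR(1)) model, computed the capacity of that model in closed form, and proposed to design the reservoir by maximizing the formula. The method was extended to multidimensional and to dependent inputs in~\cite{GHLO16,GHO}. In~\cite{GHLO} both the accuracy of the formula and its maximum are studied numerically. The formula assigns zero capacity to a product of centered inputs at two different lags, which is interpreted there as a limitation of the architecture.

K\"oster, Yanchuk, and L\"udge~\cite{KYL} later described the linear capacity of weakly driven TDRs and left the nonlinear capacity as an open question. Kotoku et al.~\cite{Kot} evaluate the capacities of a quadratic reservoir by a truncated Volterra expansion, and Clabaut et al.~\cite{Cla} analyze fading memory and separation in TDRs. Universality theorems are available for echo state networks with free connectivity~\cite{GO18}, and for linear ring or delay reservoirs with nonlinear readouts~\cite{LFT,Ehl}. To our knowledge, the best nonlinear capacity of a TDR with a given number of neurons has not been determined. The available upper bound is the general one of Dambre et al.~\cite{Dam}, by which the total capacity is at most $N$.

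We prove that on polynomial tasks the TDR loses nothing. We compute the capacity of the nonlinear reservoir along an explicit family of designs and show that it approaches the upper bound, for every degree, lag, and number of neurons. A TDR thus needs exactly one neuron per monomial, as many as a scheme that computes the monomials digitally~\cite{Gau}.

We use the two models of~\cite{GHLO}. Fix a number $N$ of {\bf neurons}, a {\bf separation} $d>0$, an {\bf input mask} $\mathbf c\in\R^N$, and a scalar input $\{z(t)\}_{t\in\mathbb Z}$. The {\bf continuous time TDR} is
\begin{equation}\label{cont}
\dot x(s)=-x(s)+f(x(s-\tau),I(s)),\qquad \tau=Nd.
\end{equation}
Here $I(s)=c_iz(t)$ on the slot of length $d$ that ends at $t\tau-(N-i)d$, and the neuron value $x_i(t)$ is the value of $x$ at the end of that slot. The {\bf discrete time TDR} is
\begin{equation}\label{disc}
x_i(t)=a\,x_{i-1}(t)+(1-a)f(x_i(t-1),c_iz(t)),\qquad x_0(t):=x_N(t-1),
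\end{equation}
with $a:=1/(1+d)$. In continuous time we put $a:=e^{-d}$.

The {\bf kernel} has the form $f(x,I)=\eta\,\psi(x,\gamma I)$, with feedback gain $\eta$ and input gain $\gamma$. The function $\psi(x,u)$ is smooth on $[-1,1]\times\R$, and it is bounded together with each of its derivatives. Let $M\geq1$ bound $|\psi|$ and $|\partial_x\psi|$. We require $\rho:=M|\eta|<1$. Each model then has a unique solution that is defined for all times and takes values in $[-1,1]$, and we always work with that solution. The main example is the {\bf Ikeda kernel} $\psi(x,u)=\sin^2(x+u+\phi)$.

The input is strictly stationary and has finite moments of all orders. We write $z_j:=z(-j)$ and $x_i:=x_i(0)$. A {\bf task} is a nonzero, centered, square integrable function $y$ of the input. Its {\bf capacity} $C(y)$ is one minus the normalized mean square error of the ridge regression of $y$ on $\mathbf x=(x_1,\dots,x_N)^\top$, with an intercept and penalty $\lambda\ge0$. For $\lambda>0$,
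\begin{equation}\label{cap}
C(y)=\frac{{\rm Cov}(y,\mathbf x)^\top(\Gamma+\lambda\mathbb I)^{-1}(\Gamma+2\lambda\mathbb I)(\Gamma+\lambda\mathbb I)^{-1}{\rm Cov}(y,\mathbf x)}{{\rm var}(y)},
\end{equation}
where $\Gamma$ is the covariance matrix of $\mathbf x$. The formula of~\cite{GHLO} is~\eqref{cap} with the moments of the VAR(1) model in place of the true ones. A {\bf design} is a choice of $(\eta,\gamma,d,\mathbf c,\lambda)$.

\section{Results}

All the statements below are proved in the Supplementary Material.

\subsection{Optimal performance: cycle masks and their capacity}

\paragraph{Task spaces.}
The {\bf total capacity} $C(V)$ on a finite dimensional space $V$ of tasks is the sum of the capacities of the elements of an orthonormal basis. It does not depend on the basis, and any reservoir with $N$ state variables satisfies~\cite{Dam}
\begin{equation}\label{upper}
C(V)\le\min\{N,\dim V\}.
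\end{equation}

A {\bf word} is a vector $\kappa=(\kappa_0,\dots,\kappa_h)$ of nonnegative integers, called its letters. We put $|\kappa|:=\sum_j\kappa_j$ and $z^\kappa:=z_0^{\kappa_0}\cdots z_h^{\kappa_h}$. A finite set $W$ of words is {\bf admissible} if it contains a nonzero word and is closed under lowering and permuting letters. We write $D:=\#W-1$, $K:=\max_{\kappa\in W}|\kappa|$, and $k$ for the largest letter that occurs. Let
\[
V_W:={\rm span}\{z^\kappa-\E[z^\kappa]:\kappa\in W\}.
\]
We assume that the monomials $z^\kappa$, $\kappa\in W$, are linearly independent random variables, so that $\dim V_W=D$. This holds for independent and identically distributed (IID) inputs whose support has more than $k$ points.

The main example is $W_{K,h}:=\{\kappa:|\kappa|\le K\}$. Its space $V_{K,h}$ consists of the polynomial tasks of degree at most $K$ and lag at most $h$, and $D=\binom{h+K+1}{K}-1$.

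Put $\alpha_j:=\partial_u^j\psi(0,0)$ and $\beta_j:=\partial_x\partial_u^j\psi(0,0)$. The kernel is {\bf nondegenerate} for $W$ if
\begin{equation}\label{nondeg}
\alpha_j\ne0\quad(1\le j\le k),\qquad \beta_j\neq0\quad(0\le j\le\min\{k,K-1\}).
\end{equation}
For the Ikeda kernel these numbers are nonzero multiples of $\sin2\phi$ or $\cos2\phi$. That kernel is therefore nondegenerate for every $W$ when $\sin4\phi\ne0$.

\paragraph{The design.}
A {\bf cycle mask} for $W$ is a sequence of letters $c_1,\dots,c_D$ that begins with $k$, ends with $h$ zeros, and whose windows
\[
\kappa(i):=(c_i,c_{i-1},\dots,c_{i-h}),\qquad 1\le i\le D,\qquad c_j:=0\text{ for }j\le0,
\]
list every nonzero word of $W$ exactly once. Such a mask always exists (Lemma~\ref{euler}). We put $c_i:=0$ for $i>D$ and give the reservoir with $N$ neurons the mask $(c_1,\dots,c_N)$. The other parameters depend on one small number $\eps>0$:
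\begin{equation}\label{design}
\gamma=\eps,\qquad d=\eps^{-(h+K+1)},\qquad
\eta=\begin{cases}\eps&\text{in discrete time,}\\ \eps/d&\text{in continuous time,}\end{cases}
\qquad 0\le\lambda\le\Big(\frac{\eta a^h}{d}\Big)^2 .
\end{equation}
We denote by $\Pi_V$ the orthogonal projection onto $V$.

\begin{theorem}[Optimal capacity]\label{main}
Let $W$ be admissible and let $\psi$ be nondegenerate for $W$. There are $B,\eps_0>0$ such that, for $0<\eps\le\eps_0$, the discrete and continuous time TDRs with a cycle mask and the parameters~\eqref{design} have the following properties.
\begin{description}
\item[(i)] If $N\ge D$, then $C(y)\ge1-B\eps^2$ for every task $y\in V_W$.
\item[(ii)] Suppose that $N=D$, or that $N<D$ and $W=W_{K,h}$. Then there is an $N$-dimensional subspace $V\subset V_W$, which may depend on $\eps$ when $N<D$, such that $C(V)\ge N-B\eps^2$ and
\begin{equation}\label{formula}
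\left|\,C(y)-\frac{{\rm var}(\Pi_Vy)}{{\rm var}(y)}\right|\le B\eps\qquad\text{for every task }y.
\end{equation}
\end{description}
In particular, if $\psi$ is nondegenerate for $W_{K,h}$, then for every $N\ge1$ and in both models
\begin{equation}\label{opt}
\sup_{\rm designs}C(V_{K,h})=\min\Big\{N,\binom{h+K+1}{K}-1\Big\}.
\end{equation}
The constants $B$ and $\eps_0$ depend only on $W$, the law of the input, upper bounds for $\psi$ and its derivatives up to order $K+2$, and a lower bound for the moduli of the numbers in~\eqref{nondeg}.
\end{theorem}

The mechanism is the following. Two neurons whose windows first differ at depth $r$ differ by a quantity of order $a^r$. To leading order this quantity is a product with one factor for each letter up to that depth. Finite differences in the letters turn these products into monomials, and a cycle mask supplies every word that the differences need without repeating any.

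Two ingredients are borrowed. Masks that contain each short pattern once were proposed for two-valued masks by Appeltant et al.~\cite{App14}, who used maximum length sequences and tested them numerically. Producing monomials by differentiating with respect to input weights is a standard device for feedforward networks~\cite{LLPS}.

\paragraph{Consequences.}
Take $W=\{0,1\}^{h+1}$ and a two-valued IID input. Then $V_W$ contains every task that depends on $z_0,\dots,z_h$. A binary maximum length sequence of period $2^{h+1}-1$, with its run of $h$ zeros placed last, is a cycle mask. Theorem~\ref{main} and~\eqref{upper} show that such a mask performs all these tasks with the least possible number of neurons.

The theorem also gives the exact minimax error on a class of nonpolynomial tasks.

\begin{corollary}[Smooth tasks]\label{width}
Let the input be IID standard Gaussian and use the Ikeda kernel with $\sin4\phi\ne0$. Given $N$ and $h$, let $K\geq0$ be the largest integer with $\binom{h+K+1}{K}-1\le N$. In both models, the infimum over designs of the worst mean square error among the tasks $y=H(z_0,\dots,z_h)$ with $\E\|\nabla H\|^2\le1$ equals $1/(K+1)$. No reservoir with $N$ state variables and a linear readout has a smaller worst error.
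\end{corollary}

The other kernel studied in~\cite{GHLO} is the {\bf Mackey-Glass kernel} $f(x,I)=g(x+\gamma'I)$, with $g(x)=\eta'x/(1+x^2)$. The theorem covers it for linear and quadratic tasks.

\begin{corollary}[Mackey-Glass kernel]\label{mg}
Let the input be bounded and let $K\le2$. With $\eta,\gamma,d$ as in~\eqref{design}, take $\eta'=2/(1+\eta)$, $\gamma'=\eta\gamma$, and $0\le\lambda\le(\eta^2a^h/d)^2$. Then statements {\rm(i)} and {\rm(ii)} of Theorem~\ref{main} hold for the solution of the Mackey-Glass TDR that stays within distance $\eta$ of the equilibrium $\sqrt{\eta'-1}$.
\end{corollary}

\subsection{A state-affine model and the capacity of an arbitrary design}

In this subsection time is discrete, the input is IID, and the mask and the separation are arbitrary. Let $x_*\in[-1,1]$ solve $x_*=f(x_*,0)$. The VAR(1) model freezes the derivative $\partial_xf$ at zero input. We keep its dependence on the input, and replace $f$ by
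\[
\widehat f(x,I):=f(x_*,I)+\partial_xf(x_*,I)(x-x_*).
\]
The deviation from equilibrium then solves $\mathbf v(t)=A(z(t))\mathbf v(t-1)+\mathbf e(z(t))$, where
\begin{align*}
A(z)_{ij}&=(1-a)a^{i-j}\,\partial_xf(x_*,c_jz)\,1_{\{j\le i\}}+a^i1_{\{j=N\}},\\
\mathbf e(z)_i&=(1-a)\sum_{j\le i}a^{i-j}\big(f(x_*,c_jz)-x_*\big).
\end{align*}
This is a random coefficient autoregression, whose moment equations are classical~\cite{NQ}. The model of~\cite{GHLO} is recovered by replacing $A(z)$ with $A(0)$ and $\mathbf e$ with a Taylor polynomial. With expectations taken over one input value, put
\begin{equation}\label{gamma}
\boldsymbol\mu:=(\mathbb I-\E[A])^{-1}\E[\mathbf e],\qquad
\widetilde{\mathbf e}:=\mathbf e+A\boldsymbol\mu-\boldsymbol\mu,\qquad
{\rm vec}\,\widehat\Gamma:=(\mathbb I-\E[A\otimes A])^{-1}{\rm vec}\,\E[\widetilde{\mathbf e}\,\widetilde{\mathbf e}^\top].
\end{equation}

\begin{theorem}[Capacity formula with an error bound]\label{affine}
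The covariance matrix of $\mathbf v(0)$ is $\widehat\Gamma$. For a task $y=g_0(z_0)\cdots g_r(z_r)$ with $\E[g_r]=0$,
\begin{equation}\label{cov}
{\rm Cov}(y,\mathbf v(0))=\E[g_0A]\cdots\E[g_{r-1}A]\;\E[g_r\widetilde{\mathbf e}].
\end{equation}
Let $\widehat C$ be~\eqref{cap} evaluated with the moments of $\mathbf v(0)$. Put $L:=\sup|\partial_x^2f|$ and $\sigma:=\max_i\|f(x_*,c_iz_0)-x_*\|_{L^4}$. Then, for every $\lambda>0$ and every task $y$,
\begin{equation}\label{err}
|C(y)-\widehat C(y)|\le\sqrt{\frac N\lambda}\;\frac{L\sigma^2}{(1-\rho)^3}.
\end{equation}
Moreover, along the designs of Theorem~\ref{main} with $N=D$, one has $\sup_y|C(y)-\widehat C(y)|=O(\eps)$.
\end{theorem}

Every polynomial task is a finite sum of products of the kind in~\eqref{cov}. Hence $\widehat C$ is explicit for such tasks, and it involves linear systems of the same size as the VAR(1) formula.

\section{Discussion}

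The tasks of degree at most two and lag at most three form a space of dimension $14$, and
\[
\mathbf c=(2,0,0,0,1,1,0,0,1,0,1,0,0,0)
\]
is a cycle mask for it. With this mask, $14$ neurons perform all these tasks at once with arbitrarily small error. By~\eqref{upper}, no reservoir with $13$ neurons can do so.

For a centered IID input, one of these tasks is $z_0z_1$. The states of the VAR(1) model are sums of functions of a single input value, so they are uncorrelated with it. The formula of~\cite{GHLO} therefore returns $0$ where the true capacity is $1-O(\eps^2)$. The limitation described there belongs to the VAR(1) model, and the reservoir overcomes it with no change in the way the input is fed.

Theorem~\ref{main} uses one design for a whole space of tasks, whereas~\cite{GHLO} adapts the design to each task. In the following setting, such adaptation saves at most about half of the neurons.

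\begin{proposition}[Designs adapted to one task]\label{single}
Consider the discrete time Ikeda TDR with a bounded input. Fix $\eta_0\in(0,1)$ and $d_0,c_{\max}>0$. If $2N+3<D$, then for Lebesgue almost every $y\in V_W$ the supremum of $C(y)$ over all phases $\phi$ and all designs with $|\eta|\le\eta_0$, $d\ge d_0$, and $|\gamma c_i|\le c_{\max}$ is smaller than one.
\end{proposition}

We approach the supremum in~\eqref{opt} with weak gains, a large separation, and a small ridge penalty. The readout weights are correspondingly large: our bound for them is a power of $1/\eps$ in discrete time and is exponential in $d$ in continuous time. The theorem therefore concerns the noiseless architecture. We have not determined the optimal capacity when the separation or a positive noise level is prescribed.

\newpage
\begin{center}
{\Large\textbf{Supplementary material}}
\end{center}
\appendix
\numberwithin{equation}{section}

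\section{Notation}

The spaces $L^p$ refer to the law of the input on $\R^{\mathbb Z}$ and have norms $\|\cdot\|_p$. The {\bf lag operator} $T$ evaluates a random variable on the input delayed by one step, so that $Tz_j=z_{j+1}$. It is multiplicative and commutes with pointwise functions. By stationarity it is an isometry of each $L^p$. A random variable written to the left of an operator acts by multiplication.

Define $X:\R^N\to L^2$ by $Xw:=\sum_iw_i(x_i-\E[x_i])$. The ridge prediction of a task $y$ is $Py$, where $P:=X(X^*X+\lambda)^{-1}X^*$. For $\lambda=0$, $P$ is the orthogonal projection onto the range of $X$. In both cases $P$ is self-adjoint, $0\le P\le1$, and ${\rm rank}\,P\le N$. Moreover
\begin{equation}\label{ridge}
(1-C(y))\|y\|_2^2=\|(1-P)y\|_2^2\le\langle y,(1-P)y\rangle=\min_w\big(\|y-Xw\|_2^2+\lambda\|w\|^2\big).
\end{equation}
Thus $C(V)={\rm tr}(\Pi_V(2P-P^2))$. Since $0\le2P-P^2\le1$ and this operator has rank at most $N$, the bound~\eqref{upper} follows.

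In Appendices~\ref{cells} and~\ref{proofmain}, the constants implied by $O(\cdot)$ depend only on the data listed in Theorem~\ref{main} and on the exponent $p$ when one appears.

\section{The reservoir as a chain of cell maps}\label{cells}

In discrete time, number the neurons consecutively by $x[tN+i]:=x_i(t)$ and $I[tN+i]:=c_iz(t)$. The bounded solutions of~\eqref{disc} and~\eqref{cont} are those of
\begin{equation}\label{fixed}
x[n]=\sum_{j\ge0}(1-a)a^jf(x[n-j-N],I[n-j]),\qquad
x(s)=\int_0^\infty e^{-u}f(x(s-u-\tau),I(s-u))\,du,
\end{equation}
respectively. For each input path, the right hand sides are contractions with constant $\rho$ on the sequences, or continuous functions, with values in $[-1,1]$. This gives existence and uniqueness, and $|x|\le M|\eta|$. Iteration from zero shows that the solution is a measurable function of the input and that $Tx_i(t)=x_i(t-1)$.

In the rest of this appendix and in the next one, the parameters are those in~\eqref{design} and $\eps M\le1/2$. The normalized states $\xi_i:=x_i/\eta$ lie in the ball $\mathcal B:=\{\xi\in L^\infty:\|\xi\|_\infty\le M\}$.

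For $c\in\R$ we define the {\bf cell map} $\Phi_c:\mathcal B\to\mathcal B$. In discrete time, $\Phi_c(\xi)$ is the solution $\zeta\in\mathcal B$ of
\begin{equation}\label{celld}
\zeta=a\xi+(1-a)\psi(\eta T\zeta,cz_0).
\end{equation}
In continuous time, $\Phi_c(\xi):=\zeta(d)$, where $\zeta\in C([0,d],\mathcal B)$ solves
\begin{equation}\label{cellc}
\zeta(s)=e^{-s}\xi+\int_0^se^{-(s-u)}\psi(\eta T\zeta(u),cz_0)\,du.
\end{equation}
Both equations have unique solutions by contraction. Since the delay $\tau$ acts as $T$, both reservoirs satisfy
\begin{equation}\label{chain}
\xi_i=\Phi_{\gamma c_i}(\xi_{i-1})\quad(1\le i\le N),\qquad\xi_0=T\xi_N.
\end{equation}
The equation for $\Phi_0$ does not involve the input, so $\Phi_0$ commutes with $T$ by uniqueness. It fixes the constant $\xi_*$ that solves $\xi_*=\psi(\eta\xi_*,0)$.

Put $\bar\eps:=\eps$ in discrete time and $\bar\eps:=0$ in continuous time. Define $U_c\in\mathcal B$, again by contraction, and $m_c$ by
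\[
U_c=\psi(\bar\eps\,TU_c,cz_0),\qquad m_c:=\partial_x\psi(\bar\eps\,TU_c,cz_0).
\]
Finally, let
\[
R_c:=\begin{cases}(1-\eps m_cT)^{-1}&\text{in discrete time,}\\ \exp(\eps m_cT)&\text{in continuous time,}\end{cases}
\qquad S_c:=\frac{R_c-1}{\eps}.
\]
The operator $R_c$ has norm at most $2$ on every $L^p$.

\begin{lemma}\label{cell}
Uniformly in $c\in\R$ and $\xi,\xi'\in\mathcal B$,
\begin{align}
\|\Phi_c(\xi)-U_c\|_\infty&=O(1/d),\label{c1}\\
\|\Phi_c(\xi)-\Phi_c(\xi')-aR_c(\xi-\xi')\|_\infty&=O(a/d)\,\|\xi-\xi'\|_\infty.\label{c2}
\end{align}
\end{lemma}

\begin{proof}
All norms are those of $L^\infty$. Let $\zeta$ and $\zeta'$ be the solutions associated with $\xi$ and $\xi'$.

{\bf Discrete time.} Here $\eta=\bar\eps=\eps$ and $a\le1/d$. By~\eqref{celld}, $\|\zeta-U_c\|\le2Ma+\frac12\|\zeta-U_c\|$. Hence $\|\zeta-U_c\|\le4Ma$, which proves~\eqref{c1}. The difference $v:=\zeta-\zeta'$ satisfies
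\[
v=a(\xi-\xi')+(1-a)\eps\,m\,Tv,\qquad m:=\int_0^1\partial_x\psi(\eps T(\zeta'+\theta v),cz_0)\,d\theta.
\]
We have $\|m\|\le M$, so $\|v\|\le2a\|\xi-\xi'\|$. Since $\zeta$ and $\zeta'$ are within $4Ma$ of $U_c$, we also have $\|m-m_c\|=O(a)$. Therefore
\[
\|(1-\eps m_cT)v-a(\xi-\xi')\|=O(a)\|v\|=O(a^2)\|\xi-\xi'\|.
\]
Applying $R_c$ gives~\eqref{c2}.

{\bf Continuous time.} Here $\eta d=\eps$ and $U_c=\psi(0,cz_0)$. By~\eqref{cellc}, $\zeta(d)-U_c=e^{-d}(\xi-U_c)+O(\eta)$, which proves~\eqref{c1}. The function $v(s):=e^s(\zeta(s)-\zeta'(s))$ solves $\dot v=\eta\,m(s)Tv$ with $v(0)=\xi-\xi'$. The multiplier $m(s)$ is an average of $\partial_x\psi(\cdot,cz_0)$ over points of modulus at most $\eta M$, so $\|m(s)\|\le M$ and $\|m(s)-m_c\|=O(\eta)$. Gronwall's inequality gives $\|v(s)\|\le2\|v(0)\|$ on $[0,d]$. By variation of constants,
\[
v(d)-R_cv(0)=\eta\int_0^d\exp\big(\eta(d-s)m_cT\big)\,(m(s)-m_c)\,Tv(s)\,ds.
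\]
The right hand side has norm $O(\eta^2d)\|v(0)\|=O(1/d)\|v(0)\|$. Multiplying by $a=e^{-d}$ gives~\eqref{c2}.
\end{proof}

For a family $F_c$ of random variables or operators, define the finite difference
\[
\Delta^jF:=\gamma^{-j}\sum_{n=0}^j(-1)^{j-n}\binom jnF_{\gamma n}.
\]

\begin{lemma}\label{diff}
Let $1\le p<\infty$ and $y\in L^{2p}$. Then
\begin{align*}
\|\Delta^jU-\alpha_jz_0^j\|_p&=O(\eps)&&(1\le j\le k),\\
\|(\Delta^jS)y-\beta_jz_0^j\,Ty\|_p&=O(\eps)\,\|y\|_{2p}&&(0\le j\le k).
\end{align*}
\end{lemma}

\begin{proof}
Consider the iterates $U^{(0)}_c:=0$ and $U^{(n+1)}_c:=\psi(\bar\eps TU_c^{(n)},cz_0)$. Put $m^{(n)}_c:=\partial_x\psi(\bar\eps TU_c^{(n)},cz_0)$, and let $S^{(n)}_c$ be $S_c$ with $m_c^{(n)}$ in place of $m_c$. For each $c$, as $n\to\infty$, we have $U^{(n)}_c\to U_c$ and $m^{(n)}_c\to m_c$ in $L^\infty$, and $S^{(n)}_c\to S_c$ in operator norm on $L^p$. A finite difference involves finitely many values of $c$. It therefore suffices to prove the estimates for the iterates, uniformly in $n\geq1$.

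The iterates are smooth in $c$ for each input path. For $1\le j\le k$ the chain rule gives
\[
\partial_c^jU_c^{(n+1)}=\bar\eps\,m_c^{(n)}\,T\partial_c^jU_c^{(n)}+Q_j,
\]
where $Q_j$ is a polynomial of degree at most $j$ in $z_0$ and the $T\partial_c^iU_c^{(n)}$, $1\le i<j$, with uniformly bounded random coefficients. Since $\|\bar\eps\,m_c^{(n)}\|_\infty\le1/2$, induction on $j$ and H\"older's inequality show that $\|\partial_c^jU_c^{(n)}\|_p=O(1)$ for every finite $p$, uniformly in $n$ and $c$.

In the chain rule, every term other than $z_0^j\,\partial_u^j\psi(\bar\eps TU_c^{(n)},cz_0)$ carries a factor $\bar\eps$. The same is true with $\partial_x\psi$ in place of $\psi$. Since $\gamma=\eps$, we obtain, in every $L^p$ with $p$ finite and for $0\le c\le k\gamma$,
\begin{equation}\label{der}
\partial_c^jU_c^{(n+1)}=\alpha_jz_0^j+O(\eps),\qquad
\partial_c^jm_c^{(n)}=\beta_jz_0^j+O(\eps)\qquad(0\le j\le k).
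\end{equation}
For a smooth family,
\[
\Delta^jF=\int_{[0,1]^j}(\partial_c^jF)_{\gamma(s_1+\dots+s_j)}\,ds_1\cdots ds_j.
\]
Together with~\eqref{der} and Minkowski's inequality, this proves the first estimate.

For the second one we drop the index $n$ and write
\[
S_c=m_cT+\sum_{l\ge2}b_l\,\eps^{l-1}\,m_c\,(Tm_c)\cdots(T^{l-1}m_c)\,T^l,
\]
with $b_l=1$ in discrete time and $b_l=1/l!$ in continuous time. The $j$th derivative of the product of $l$ multipliers is a sum of $l^j$ terms. In each term at most $j$ factors are differentiated and the others are bounded by $M$. By~\eqref{der} and H\"older's inequality, this derivative has $L^{2p}$ norm $O(l^jM^l)$. As $\eps M\le1/2$, we have $\sum_{l\ge2}\eps^{l-1}l^jM^l=O(\eps)$. The term $m_cT$ is covered by~\eqref{der}, and one more use of H\"older's inequality finishes the proof.
\end{proof}

\section{Cycle masks and the optimal capacity}\label{proofmain}

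The next lemma is the usual Euler circuit construction of universal cycles~\cite{CDG}; see~\cite{CGK} for words of restricted weight.

\begin{lemma}\label{euler}
Every admissible set $W$ has a cycle mask.
\end{lemma}

\begin{proof}
Regard each nonzero $\kappa\in W$ as a directed edge from the vertex $(\kappa_1,\dots,\kappa_h)$ to the vertex $(\kappa_0,\dots,\kappa_{h-1})$. The edges that leave a vertex $v$ are the nonzero words $(j,v)\in W$, and those that enter it are the nonzero words $(v,j)\in W$. They are equal in number, because $W$ is closed under permutations.

If $v\ne0$ is an endpoint of an edge, then $(0,v)$ is an edge, and following such edges leads to the zero vertex. The graph is thus connected and balanced, so it has an Euler circuit. Start the circuit with the edge $(k,0,\dots,0)$, which leaves the zero vertex, and let $c_i$ be the first letter of the $i$th edge. That edge is then $\kappa(i)$. The circuit ends at the zero vertex, so the last $h$ letters vanish.
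\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $\kappa\ne0$, let $r=r(\kappa)$ be the last index with $\kappa_r\ne0$, and let $\kappa^-\in W$ be the word obtained by replacing $\kappa_r$ with $0$. Note that $D\ge h+1$.

\medskip\noindent{\bf Step 1: neurons represent words.}
We say that $Y\in\mathcal B$ {\bf represents} $\kappa\in W$ if
\[
Y=\Phi_{\gamma\kappa_0}\circ\dots\circ\Phi_{\gamma\kappa_h}(\xi)\quad\text{for some }\xi\in\mathcal B.
\]
When $|\kappa|=K$, we also allow the composition to stop at the index $r(\kappa)$. We claim that, in the situations of (i) and (ii), $\xi_i$ represents $\kappa(i)$ for all $i\le\min\{N,D\}$.

For $i\ge h+1$ this is immediate from~\eqref{chain}, so let $i\le h$. If $N\ge D$, the last $h$ entries of the mask vanish. Then $\xi_0=T\Phi_0^h(\xi_{N-h})=\Phi_0^h(T\xi_{N-h})$, and the claim follows from~\eqref{chain}. If $N<D$ and $W=W_{K,h}$, then $c_1=K$. The window $\kappa(i)$ has this letter at the index $i-1$, so $|\kappa(i)|=K$ and $r(\kappa(i))=i-1$. Hence $\xi_i=\Phi_{\gamma c_i}\circ\dots\circ\Phi_{\gamma c_1}(\xi_0)$ has the shorter form that we allowed.

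Put $Y_{\kappa(i)}:=\xi_i$ for $i\le\min\{N,D\}$. For $N<i\le D$, let $Y_{\kappa(i)}$ be any representative of $\kappa(i)$. For the zero word take the constant $Y_0:=\xi_*$.

\medskip\noindent{\bf Step 2: differences of representatives are products.}
Let $\kappa\in W$ be nonzero and $r=r(\kappa)$. Since $|\kappa^-|<K$, the composition that gives $Y_{\kappa^-}$ has full length. As cell maps preserve $\mathcal B$, there are $\xi,\xi'\in\mathcal B$ with
\[
Y_\kappa=\Phi_{\gamma\kappa_0}\circ\dots\circ\Phi_{\gamma\kappa_{r-1}}\big(\Phi_{\gamma\kappa_r}(\xi)\big),\qquad
Y_{\kappa^-}=\Phi_{\gamma\kappa_0}\circ\dots\circ\Phi_{\gamma\kappa_{r-1}}\big(\Phi_0(\xi')\big).
\]
We apply~\eqref{c1} to the innermost maps and then~\eqref{c2} $r$ times. This gives, in $L^\infty$,
\begin{equation}\label{G}
a^{-r}(Y_\kappa-Y_{\kappa^-})=G_\kappa+O(1/d),\qquad
G_\kappa:=R_{\gamma\kappa_0}\cdots R_{\gamma\kappa_{r-1}}(U_{\gamma\kappa_r}-U_0).
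\end{equation}

\medskip\noindent{\bf Step 3: products yield monomials.}
For nonzero $\kappa\in W$ define
\[
F_\kappa:=S_{\gamma\kappa_0}\cdots S_{\gamma\kappa_{r-1}}(U_{\gamma\kappa_r}-U_0),\qquad
Z_\kappa:=(\Delta^{\kappa_0}S)\cdots(\Delta^{\kappa_{r-1}}S)\,\Delta^{\kappa_r}U.
\]
Expanding each factor $S=(R-1)/\eps$ writes $F_\kappa$ as a sum of $2^r$ terms $\pm\eps^{-r}G_\nu$. Each word $\nu$ is obtained from $\kappa$ by deleting some of the letters $\kappa_0,\dots,\kappa_{r-1}$ and appending as many zeros. It is nonzero, and it belongs to $W$ by admissibility.

Since $\kappa_r\ge1$, the coefficients of $\Delta^{\kappa_r}$ add up to zero. Hence $\Delta^{\kappa_r}U$ is a combination of the differences $U_{\gamma n}-U_0$ with $1\le n\le\kappa_r$. It follows that $Z_\kappa$ is a combination, with coefficients $O(\gamma^{-|\kappa|})$, of the $F_\nu$ with $\nu\le\kappa$ letterwise and $\nu_r\ge1$. These words also belong to $W$.

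Altogether, $Z_\kappa$ is a combination of the $G_\nu$, $\nu\in W\setminus\{0\}$, with coefficients $O(\eps^{-h-K})$. We substitute~\eqref{G} and use $\eps^{-h-K}/d=\eps$ to get, in $L^\infty$,
\begin{equation}\label{ZY}
Z_\kappa=\sum_{\nu\in W}\ell_{\kappa\nu}Y_\nu+O(\eps),\qquad \ell_{\kappa\nu}=O(\eps^{-h-K}a^{-h}),
\end{equation}
with real coefficients $\ell_{\kappa\nu}$.

On the other hand, we can apply Lemma~\ref{diff} to the factors of $Z_\kappa$ from right to left, starting in $L^{2^{r+1}}$ and halving the exponent at each step. Because $T$ is multiplicative, we obtain in $L^2$
\begin{equation}\label{Zz}
Z_\kappa=(\beta_{\kappa_0}z_0^{\kappa_0}T)\cdots(\beta_{\kappa_{r-1}}z_0^{\kappa_{r-1}}T)\,\alpha_{\kappa_r}z_0^{\kappa_r}+O(\eps)
=\beta_{\kappa_0}\cdots\beta_{\kappa_{r-1}}\alpha_{\kappa_r}\,z^\kappa+O(\eps).
\end{equation}
The letters $\kappa_0,\dots,\kappa_{r-1}$ are at most $\min\{k,K-1\}$, so the coefficient of $z^\kappa$ is nonzero by~\eqref{nondeg}.

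\medskip\noindent{\bf Step 4: the readout.}
Define $\mathcal Y:\R^D\to L^2$ by $\mathcal Yw:=\eta\sum_{i=1}^Dw_i(Y_{\kappa(i)}-\E[Y_{\kappa(i)}])$, and fix a linear isometry $J$ of $\R^D$ onto $V_W$. We center~\eqref{ZY} and~\eqref{Zz}, which removes the constant $Y_0$. The centered monomials form a basis of $V_W$, so there is a $D\times D$ matrix $\Lambda$ with
\[
\|\mathcal Y\Lambda-J\|=O(\eps),\qquad\|\Lambda\|=O(\eps^{-h-K}a^{-h}\eta^{-1}).
\]
For small $\eps$, the first estimate makes $\Lambda$ invertible. The second one and~\eqref{design} give $\lambda\|\Lambda\|^2=O(\eps^2)$.

Let $n:=\min\{N,D\}$ and $V:=J\Lambda^{-1}(\R^n\times\{0\})$. This is an $n$-dimensional subspace of $V_W$. If $y=Jv\in V$, then $w:=\Lambda v$ is supported on the first $n$ coordinates. By Step 1, $\mathcal Yw$ is then a readout of the actual reservoir with the same weights. Hence~\eqref{ridge} gives
\begin{equation}\label{good}
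\|(1-P)y\|_2^2\le\langle y,(1-P)y\rangle=O(\eps^2)\|y\|_2^2\qquad(y\in V).
\end{equation}
This proves (i), and also the bound on $C(V)$ in (ii).

\medskip\noindent{\bf Step 5: arbitrary tasks.}
In the situation of (ii), $\dim V=N$. Write $\Pi:=\Pi_V$. By~\eqref{good}, $\|(1-P)\Pi\|=O(\eps)$ and ${\rm tr}(\Pi P\Pi)\ge N-O(\eps^2)$. Since ${\rm tr}\,P\le N$, the positive operator $(1-\Pi)P(1-\Pi)$ has trace, and hence norm, $O(\eps^2)$. The identity
\[
P-\Pi=(P-1)\Pi+\Pi(P-1)(1-\Pi)+(1-\Pi)P(1-\Pi)
\]
now shows that $\|P-\Pi\|=O(\eps)$. As $C(y)=1-\|(1-P)y\|_2^2/\|y\|_2^2$, the estimate~\eqref{formula} follows.

Finally, for $W=W_{K,h}$ and any $N$, \eqref{good} gives $C(V_W)\ge C(V)\ge\min\{N,D\}-O(\eps^2)$. Letting $\eps\to0$ and using~\eqref{upper} proves~\eqref{opt}.
\end{proof}

\section{Smooth tasks, the Mackey-Glass kernel, and single tasks}

\begin{proof}[Proof of Corollary~\ref{width}]
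Let $y_\kappa$ be the coefficients of $y$ in the orthonormal basis of products of Hermite polynomials. Then $\|y\|_2^2=\sum_{\kappa\ne0}y_\kappa^2$ and $\E\|\nabla H\|^2=\sum_\kappa|\kappa|y_\kappa^2$.

If the last sum is at most one, then $\|y\|_2\le1$, and the component of $y$ orthogonal to $V_{K,h}$ has norm at most $(K+1)^{-1/2}$. For $K\ge1$, Theorem~\ref{main}(i) gives $\|(1-P)y\|_2\le O(\eps)+(K+1)^{-1/2}$, uniformly in $y$. For $K=0$, every design has $\|(1-P)y\|_2\le1$.

Conversely, $\dim V_{K+1,h}>N$. For any $N$ state variables there is thus a task $y\in V_{K+1,h}$ that is uncorrelated with all of them and has $\|y\|_2^2=1/(K+1)$. It satisfies $\E\|\nabla H\|^2\le1$, and no linear readout has error below $1/(K+1)$ on it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{mg}]
The point $x_+:=\sqrt{\eta'-1}$ satisfies $g(x_+)=x_+$ and $g'(x_+)=(2-\eta')/\eta'=\eta$. Also $g''(x_+)\to-1$ as $\eps\to0$. The substitution $x=x_++\eta\widetilde x$ turns the reservoir into one with kernel $\eta\psi_\eta(\widetilde x,\gamma I)$, where
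\[
\psi_\eta(x,u):=\eta^{-2}\big(g(x_++\eta(x+u))-x_+\big).
\]
By Taylor's formula, $\psi_\eta$ and each of its derivatives are bounded on compact sets, uniformly for small $\eta$. Its coefficients are $\alpha_1=\beta_0=1$ and $\alpha_2=\beta_1=g''(x_+)$.

For small $\eps$ only values $|u|\le1$ occur, so we may multiply $\psi_\eta$ by a fixed smooth cutoff in $u$ without changing the reservoir. Theorem~\ref{main} then applies with constants independent of $\eps$. The centered states of the original reservoir are $\eta$ times the new ones, which accounts for the additional factor $\eta^2$ in the bound on $\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{single}]
The states depend only on $\vartheta=(a,\eta,\phi,\gamma\mathbf c)$. Allowing $a=0$ and reducing $\phi$ modulo $\pi$, we may let $\vartheta$ range over a compact box in $\R^{N+3}$. The vector $\mathbf x$ is the fixed point in $(L^\infty)^N$ of
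\[
\mathbf x\longmapsto\big(ax_{i-1}+(1-a)\eta\sin^2(Tx_i+\gamma c_iz_0+\phi)\big)_{i=1}^N,\qquad x_0:=Tx_N.
\]
Since $z_0$ is bounded, this map is real analytic in $(\mathbf x,\vartheta)$. For $\vartheta$ in a neighborhood of the box it is a contraction with constant $|a|+|1-a||\eta|<1$. By the analytic implicit function theorem, the $D\times N$ matrix of $\Pi_{V_W}X(\vartheta)$ is real analytic on that neighborhood.

The map $(\vartheta,w)\mapsto\Pi_{V_W}X(\vartheta)w$, with $\vartheta$ in the box and $w\in\R^N$, is therefore definable in the o-minimal structure $\R_{\rm an}$. In such a structure, neither definable maps nor closures increase dimension~\cite{DM}. The closure $\Sigma$ of the image thus has dimension at most $2N+3<D$, so it is a Lebesgue null subset of $V_W$.

If the supremum of $C(y)$ equals one, then $y$ is a limit of readouts $X(\vartheta_n)w_n$. Applying $\Pi_{V_W}$ shows that $y\in\Sigma$.
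\end{proof}

\section{The state-affine model and its error}

\begin{proof}[Proof of Theorem~\ref{affine}]
{\bf Moments.} The absolute row sums of $A(z)$ are at most $a+(1-a)\rho<1$, and $\mathbf e$ is bounded. Hence the inverses in~\eqref{gamma} exist, $\E[\widetilde{\mathbf e}]=0$, and the unique bounded solution is given by
\[
\mathbf v(0)-\boldsymbol\mu=\sum_{n\ge0}A(z_0)\cdots A(z_{n-1})\,\widetilde{\mathbf e}(z_n).
\]
The vector $\mathbf v(-1)-\boldsymbol\mu$ is centered and independent of $z_0$. The covariance matrix of $\mathbf v(0)$ therefore solves $\widehat\Gamma=\E[A\widehat\Gamma A^\top]+\E[\widetilde{\mathbf e}\,\widetilde{\mathbf e}^\top]$, which is~\eqref{gamma}.

Now multiply the series by $y=g_0(z_0)\cdots g_r(z_r)$ and take expectations. The terms with $n<r$ vanish because $\E[g_r]=0$, and those with $n>r$ vanish because $\E[\widetilde{\mathbf e}]=0$. The term $n=r$ is~\eqref{cov}.

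{\bf Error in the states.} Let $\widehat x_i:=x_*+v_i(0)$ be the states of the model. The weights in~\eqref{fixed} add up to one, and $|f(x,I)-x_*|\le\rho|x-x_*|+|f(x_*,I)-x_*|$. By stationarity, $\max_i\|x_i-x_*\|_4\le\sigma/(1-\rho)$. Next,
\[
|f(x,I)-\widehat f(\widehat x,I)|\le\tfrac12L(x-x_*)^2+\rho|x-\widehat x|.
\]
Subtracting the equations~\eqref{fixed} for $f$ and for $\widehat f$, we get $\max_i\|x_i-\widehat x_i\|_2\le L\sigma^2/(2(1-\rho)^3)$. Let $\widehat X$ and $\widehat P$ be the analogues of $X$ and $P$ for the model. Then
\[
\|X-\widehat X\|\le\frac{\sqrt N\,L\sigma^2}{2(1-\rho)^3}.
\]

{\bf Error in the capacity.} Put $\mathcal R:=(XX^*+\lambda)^{-1}$, so that $1-P=\lambda\mathcal R$, and define $\widehat{\mathcal R}$ in the same way. Then
\[
\widehat P-P=\lambda\mathcal R\big[(\widehat X-X)\widehat X^*+X(\widehat X-X)^*\big]\widehat{\mathcal R}.
\]
The operators $\lambda\mathcal R$ and $\lambda\widehat{\mathcal R}$ have norm at most one, while $\mathcal RX$ and $\widehat X^*\widehat{\mathcal R}$ have norm at most $1/(2\sqrt\lambda)$. Thus $\|P-\widehat P\|\le\|X-\widehat X\|/\sqrt\lambda$. Since $|C(y)-\widehat C(y)|\le2\|P-\widehat P\|$, the bound~\eqref{err} follows.

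{\bf The optimal designs.} The model is itself a TDR, with
\[
\widehat\psi(x,u)=\psi(x_*,u)+\partial_x\psi(x_*,u)(x-x_*).
\]
This function and each of its derivatives are bounded on $[-1,1]\times\R$, uniformly in $\eps$. Since $x_*=O(\eps)$, its coefficients in~\eqref{nondeg} are $\alpha_j+O(\eps)$ and $\beta_j+O(\eps)$. Theorem~\ref{main} therefore applies to it with uniform constants. For $N=D$, both $C$ and $\widehat C$ satisfy~\eqref{formula} with $V=V_W$, which proves the last assertion.
\end{proof}

\end{document}
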